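# Fisher's geometric model and the limits of model checking by dependence measures in Gaussian libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a sequence-function relationship can be fit without knowing the experimental noise, by maximizing any dependence measure that obeys the Data Processing Inequality. When the model family contains the truth, one model maximizes all such measures at once. Atwal and Kinney suggested that comparing measures might therefore reveal when the family is wrong. We study how far this idea can be taken for linear models and isotropic Gaussian libraries in the large data limit. It fails for Fisher's geometric model: for every library and every noise function, one linear model maximizes all measures, yet it can capture an arbitrarily small share of the information. Among polynomial mean responses, and among analytic responses in two-bin experiments, this is the only misspecified response that can escape in every library. Any other is exposed for almost every library center, at each fixed library width in the polynomial case and at all sufficiently small widths in the analytic case. For arbitrary bounded measurements, also requiring a monotone fitted response exposes every misspecified mean response for almost every center. "Almost every" cannot be dropped. For any finite list of libraries, we construct an experiment that passes both checks in all of them, although sequences carry nearly one bit about the measurement and every linear model captures nearly none.

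## 1 Introduction

Massively parallel experiments measure the activities of very many DNA, RNA, or protein sequences at once [1,2]. Their noise is hard to calibrate, so models are often fit by maximizing the mutual information between predictions and measurements. This removes the need for a noise model, but it does not tell us whether the chosen family of activity models is adequate.

Kinney and Atwal [3] proved that, if the family contains the true model, the maximizers of mutual information maximize every dependence measure that satisfies the Data Processing Inequality (DPI). In Section 4 of [1], they raised the possibility of reversing this argument, so that disagreement between measures would signal a misspecified family. They left open whether this works.

We address the question for the linear models and Gaussian libraries that serve as the worked example in [1]. The answer involves a classical model of epistasis. In Fisher's geometric model [4,5], a sequence determines $k$ additive traits, and activity depends on the distance of these traits from an optimum.

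We begin by showing that the only model-independent check that dependence measures can supply is whether they share a maximizer. We then obtain three kinds of results. First, we prove that the check works for almost every library center in three settings (Theorems 1–3):

- polynomial mean responses not of Fisher's form;
- analytic two-bin responses not of Fisher's form, in narrow libraries;
- bounded measurements, when the fitted response is also required to be monotone.

Next, we show that Fisher's model passes the check in every library, whatever the noise (Theorem 4). Finally, we show that no finite list of libraries fixed in advance gives any guarantee, even with the monotonicity requirement (Theorem 5).

Related questions arise in other fields. Dependence measures are used to infer receptive fields in neuroscience [6–8]. In forecasting, the ranking of misspecified models is known to depend on the loss [9], and dominance under all consistent losses is characterized by elementary scores and convex order [10,11]. The closest work we know is that of Mühlemann and Ziegel [12], who relate simultaneous optimality to calibration and study Pareto-optimal parameters. Here every fitted response is calibrated by construction, so calibration cannot decide the question. Work on omniprediction [13,14] asks how many linear scores are needed to compete under many losses, and Buja et al. [15] diagnose misspecification by changing the covariate distribution. To our knowledge, none of these identifies the misspecified relationships for which a single projection is optimal under every measure.

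## 2 Model checking using dependence measures

A *library* with center $\mu\in\mathbb R^D$, $D\ge2$, and width $\sigma>0$ consists of sequences
$$S=\mu+\sigma X,\qquad X\sim N(0,I_D).$$
An *experiment* is a conditional law $p(M|S)$ for a real measurement $M$, and it is the same in every library. In a *two-bin* experiment, $M\in\{0,1\}$. The *response* is $f(S)=E[M|S]$, when this exists. Throughout, $Z$ is a standard normal scalar and $\gamma$ is its density.

The offset and scale of a linear model are diffeomorphic modes [1], meaning that they do not affect any dependence measure. We therefore index linear models by unit vectors $\theta$ and set $R_\theta=\theta\cdot X$. The *fitted response* is $f_\theta(r)=E[M\,|\,R_\theta=r]$.

A *garbling* of $R$ is a variable $R'$ such that $R'\leftarrow R\to M$ is a Markov chain. A *dependence measure* is a function $\mathcal D[R;M]$ of the joint law that cannot increase when $R$ is garbled. We write $\mathcal D(\theta)=\mathcal D[R_\theta;M]$. Mutual information $I(\theta)$ is one example. By Jensen's inequality, so is $E\,\Phi(f_\theta(Z))$ for any convex $\Phi$. In particular, we use
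$$V(\theta)=E f_\theta(Z)^2,\qquad \mathcal D_\ell(\theta)=E\,(f_\theta(Z)-\ell)_+\quad(\ell\in\mathbb R).$$
With two bins, the $\chi^2$ information is an increasing affine function of $V$. Also, $I$ corresponds up to a constant to $\Phi=-H_2$, where $H_2$ is the binary entropy.

Call $\theta^o$ a *consensus* if it maximizes every dependence measure. This holds exactly when each pair $(R_\theta,M)$ can be reproduced in law by garbling $R_{\theta^o}$, which is dominance in Blackwell's sense [16]. One direction is DPI. For the other, fix $\theta$. The indicator that garbling $R$ can reproduce the law of $(R_\theta,M)$ is itself a dependence measure. It equals 1 at $\theta$, so it equals 1 at a consensus.

No model-independent use of dependence measures can do better than checking for a consensus. Suppose one exists, and write the garblings as functions $T_\theta(R_{\theta^o},U)$ of independent uniform noise $U$, with $T_{\theta^o}(r,U)=r$. Regard these functions as a model family on the "sequences" $(R_{\theta^o},U)$. This family contains the true model and has the same value $\mathcal D(\theta)$ for every $\mathcal D$ and $\theta$. A rule that sees only these values, and never rejects a correct family, must accept it.

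## 3 Straight gradient lines

Two kinds of functions on $\mathbb R^D$ play a special role. We identify functions that agree almost everywhere.

- A function is *planar* if it has the form $g(\theta\cdot S)$. These are the responses that a linear model describes correctly.
- A function is *geometric* if it is nonconstant and has the form $g(|P(S-c)|^2)$, where $P$ is an orthogonal projection of rank $k\ge2$. These are the responses of Fisher's model, and none is planar.

For a smooth function $u$, define
$$C_u=|\nabla u|^2\,|\nabla^2u\,\nabla u|^2-(\nabla u\cdot\nabla^2u\,\nabla u)^2 .$$
Away from critical points, $C_u$ vanishes exactly where the gradient line of $u$ has zero curvature. Functions with straight gradient lines have been studied in [17,18]. The following lemma is a form of that known rigidity, and we include a short proof.

**Lemma 1.** *If $u$ is real analytic on $\mathbb R^D$ and is neither planar nor geometric, then $C_u\ne0$ almost everywhere.*

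*Proof.* Otherwise $C_u\equiv0$, since $C_u$ is analytic. Work near a point where $\nabla u\neq0$, and put $n=\nabla u/|\nabla u|$. Because $\nabla^2u\,n$ is parallel to $n$, the integral curves of $n$ are straight and $|\nabla u|$ is locally a function of $u$. Hence, on a small connected piece $\Sigma$ of a level set,
$$u(x+tn(x))=g(t),\qquad \nabla u(x+tn(x))=g'(t)\,n(x),$$
with $g$ independent of $x\in\Sigma$. These identities hold for small $t$, and so for all real $t$ by analyticity.

Differentiate the second identity along a principal direction $e$ of $\Sigma$, for which $dn(e)=\kappa e$:
$$(1+t\kappa)\,\nabla^2u(x+tn)\,e=g'(t)\,\kappa e .$$
If $\kappa\ne0$, then $g'(-1/\kappa)=0$. But $g'$ is analytic and $g'(0)>0$, so it has countably many zeros. The ordered principal curvatures are continuous and take values in a countable set, so they are constant on $\Sigma$.

By the theorem of Levi-Civita and Segre [19], a connected Euclidean hypersurface with constant principal curvatures is an open part of a hyperplane, a sphere, or a spherical cylinder. Near $\Sigma$, therefore, $u$ is a function of $\theta\cdot S$ or of $|P(S-c)|$. The infinitesimal isometries preserving that quantity annihilate $u$ on an open set, and hence everywhere. So $u$ is planar or geometric, a contradiction. ∎

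We apply this to the mean measurement as a function of the library center,
$$u(\mu)=E f(\mu+\sigma X).$$
This function is analytic when $f$ is bounded or polynomial. Gaussian smoothing is injective and commutes with isometries, so $u$ is planar or geometric exactly when $f$ is, and is then of the same kind. We will use the implication
$$\nabla u(\mu+\lambda\theta)\parallel\theta\ \text{ for all }\lambda>0\quad\Longrightarrow\quad C_u(\mu)=0. \tag{1}$$
It holds because the hypothesis makes both $\nabla u(\mu)$ and $\nabla^2u(\mu)\theta$ multiples of $\theta$.

## 4 Disagreement between dependence measures

### 4.1 Polynomial responses

A polynomial response describes interactions of finite order among sequence positions, read out with unbiased noise of any form.

**Theorem 1.** *Let $M$ be integrable in every library, and let $f$ be a polynomial that is neither planar nor geometric. Fix $\sigma>0$. For almost every $\mu$, no linear model maximizes $V$ and all the $\mathcal D_\ell$. In particular, there is no consensus.*

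The proof is in Appendix A. It shows that a common maximizer either satisfies the hypothesis of Eq. (1) or has a reflection symmetry. A second-variation argument shows that the symmetric case cannot occur on an open set of centers.

### 4.2 Narrow libraries

Small $\sigma$ models a lightly mutagenized library. Here two measures suffice, and their disagreement is proportional to the curvature of the gradient line through the center.

**Theorem 2.** *Consider a two-bin experiment with real analytic response $f$. Suppose $\nabla f(\mu)\ne0$, and put $p=f(\mu)$ and $n=\nabla f(\mu)/|\nabla f(\mu)|$. Let $\theta_I$ and $\theta_\chi$ be any maximizers of mutual information and of $\chi^2$ information, with signs chosen so that $\theta\cdot n\ge0$. As $\sigma\to0$,*
$$\theta_I-\theta_\chi=\sigma^2\,\frac{2p-1}{p(1-p)}\,(I_D-nn^T)\nabla^2f(\mu)\,n+O(\sigma^{5/2}). \tag{2}$$
*If $f$ is neither planar nor geometric, then for almost every $\mu$ there is a $\sigma_0(\mu)>0$ such that these two measures share no maximizer when $\sigma<\sigma_0(\mu)$.*

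Appendix B derives Eq. (2). Its leading coefficient is nonzero wherever $(2f-1)C_f\neq0$. By Lemma 1 this holds almost everywhere, which gives the last statement.

### 4.3 Monotone fitted responses

In many assays the mean measurement should increase with activity, and the fitted response can be inspected for this property. Doing so removes the need for any smoothness assumption. Define
$$G(\theta,t)=E\big[M\,1\{R_\theta>t\}\big],\qquad \Delta=\min_\theta\,\sup_{\theta',t}\,[G(\theta',t)-G(\theta,t)].$$
The minimum is attained, by lower semicontinuity.

**Theorem 3.** *Let $M\in[0,1]$, suppose that $f$ is not planar, and fix $\sigma>0$. For almost every $\mu$, there is no consensus with a monotone fitted response. If $f$ is also not geometric, then $\Delta>0$ for almost every $\mu$.*

*Proof.* Suppose that $\theta$ maximizes every $\mathcal D_\ell$ and that $f_\theta$ is monotone. Choose the sign of $\theta$ so that $f_\theta$ is nondecreasing. Taking $\ell=f_\theta(t)$ gives, for every $\theta'$,
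$$G(\theta',t)-\ell\Pr(Z>t)\le\mathcal D_\ell(\theta')\le \mathcal D_\ell(\theta)=G(\theta,t)-\ell\Pr(Z>t).$$
Thus $\Delta=0$, and the minimum is attained at $\theta$.

Now let $\theta$ be any model attaining $\Delta=0$. For $\lambda>0$,
$$\int\lambda e^{\lambda t}G(\theta',t)\,dt=E\big[f(S)e^{\lambda\theta'\cdot X}\big]=e^{\lambda^2/2}\,u(\mu+\sigma\lambda\theta').$$
So on every sphere about $\mu$, the function $u$ is largest in the direction $\theta$. Its gradient there is parallel to $\theta$, and Eq. (1) gives $C_u(\mu)=0$. If $f$ is not geometric, Lemma 1 now proves both claims.

If $f$ is geometric, then so is $u$, and $\nabla u(\mu)\ne0$ for almost every $\mu$. At such a center, the argument above forces $\theta$ to be parallel to $\nabla u(\mu)$, and hence to $P(\mu-c)$. The function $\lambda\mapsto u(\mu+\sigma\lambda\theta)$ is then nonconstant and symmetric about some point. But it equals $Ef_\theta(Z+\lambda)$, which is monotone. This is a contradiction. ∎

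The second claim gives a finite-sample test that needs no density estimation. Compute $\hat\Delta$ from $N$ independent observations by replacing $G$ with its sample average. The Vapnik–Chervonenkis bound for half-spaces [20] gives
$$|\hat\Delta-\Delta|\le K\sqrt{(D+\log N)/N}$$
with probability at least $1-1/N$, where $K$ is an absolute constant. Reject the linear family when $\hat\Delta$ exceeds this bound.

If $f=g(\theta\cdot S)$ with $g$ monotone, then $\theta$ maximizes every $\mathcal D_\ell$ by Jensen's inequality. So $\Delta=0$, and the rejection probability is at most $1/N$. If $f$ is neither planar nor geometric, the rejection probability tends to 1 for almost every center.

## 5 Worked example: Fisher's geometric model

We now show that the exception in Theorems 1 and 2 is necessary.

**Theorem 4.** *Let the true activity be $R^*=|P(S-c)|^2$, where $P$ has rank $k\ge2$, and let the noise function $p(M|R^*)$ be arbitrary. In any library, put $d=P(\mu-c)/\sigma$.*

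*(a) The model $\theta^o=d/|d|$ is a consensus. If $d=0$, every unit vector in the range of $P$ is a consensus.*

*(b) If $k\ge4$ and $M$ records whether $R^*$ is below its median in the library, then*
$$I[S;M]=\log2,\qquad \max_\theta I(\theta)\le\frac{2+4|d|^2}{\pi(k-3)} .$$

*Proof.* Put $T=P(S-c)/\sigma$ and $F=|T|^2$, so that $M$ depends on $S$ only through $F$. The part of $\theta$ in the kernel of $P$ adds noise to $R_\theta$ that is independent of $(T,M)$. It therefore suffices to treat unit vectors $\theta$ in the range of $P$. For these, $R_\theta$ is a translate of $Y=\theta\cdot T$.

Let $\chi^2_j(\lambda)$ be the law with Laplace transform $(1+2s)^{-j/2}e^{-\lambda s/(1+2s)}$. Both parameters add under convolution. The law exists even for $j=0$, where it is the sum of a Poisson number of exponential variables [21].

Set $a=\theta\cdot d$. Then $Y^2\sim\chi_1^2(a^2)$, while $F-Y^2\sim\chi^2_{k-1}(|d|^2-a^2)$ is independent of $Y$. We can thus realize the joint law of $(Y,F)$ by
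$$F=(Y^2+U)+W,\qquad U\sim\chi_0^2(|d|^2-a^2),\quad W\sim\chi^2_{k-1}(0),$$
with $Y,U,W$ independent. This gives the Markov chain
$$Y\ \leftarrow\ Y^2+U\ \to\ F\ \to\ M .$$
Now $Y^2+U\sim\chi_1^2(|d|^2)$, whatever $\theta$ is. Writing $Y^o=\theta^o\cdot T$, the pair $(Y^2+U,M)$ therefore has the law of $((Y^o)^2,M)$. So $(Y,M)$ can be reproduced by garbling $Y^o$, which proves (a).

In (b), $M$ is a balanced binary function of $S$, so $I[S;M]=\log 2$. The fitted response at $\theta^o$ is $\Pr(W<t-(Y^o)^2\,|\,Y^o)$, where $t$ is the median of $F$. With $m=(k-3)/2$, Stirling's bound shows that the density of $W$ is at most
$$\frac{m^me^{-m}}{2\Gamma(m+1)}\le\frac1{\sqrt{4\pi(k-3)}} .$$
The fitted response is Lipschitz in $(Y^o)^2$ with this constant, and $(Y^o)^2$ has variance $2+4|d|^2$. Finally, mutual information is at most $\chi^2$ information, which here is four times the variance of the fitted response. ∎

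Combining this with Section 4 gives a classification.

**Corollary.** *Suppose that the law of $M$ depends on $S$ only through $f(S)$, as it always does with two bins. Suppose also that either $f$ is a polynomial and $M$ is integrable in every library, or there are two bins and $f$ is analytic. Then a consensus exists in every library if and only if $f$ is planar or geometric.*

## 6 Worked example: an experiment that defeats finitely many libraries

By Theorem 3, one library with a randomly placed center almost surely exposes a given misspecified response. The next result shows that no finite choice of centers works for all responses, even when $D=2$.

**Theorem 5.** *Fix $D\ge2$, $\varepsilon>0$, and any finite list of libraries. There is a two-bin experiment with a smooth response such that, in every library on the list:*

*(a) the model $e_1=(1,0,\dots,0)$ is a consensus;*

*(b) $E[M|S_1]$ is strictly increasing, and is the same function in all these libraries;*

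*(c) $\max_\theta I(\theta)<\varepsilon$ and $I[S;M]>\log2-\varepsilon$.*

The gap in (c) approaches the largest possible with two bins. The response has the form
$$f(S)=\tfrac12+\delta\tanh S_1+q(S),$$
where $\delta$ is small and $q$ oscillates rapidly between values near $\pm\frac12$ along parabolic stripes. Averaging over any hyperplane nearly erases $q$. We arrange for what remains to vanish to second order as $\theta\to\pm e_1$, so that it cannot compensate for the signal lost by tilting the model. Appendix C gives the details.

## 7 Discussion

For linear models and isotropic Gaussian libraries, the proposal of [1] is largely sound: under the hypotheses of Theorems 1–3, misspecification is exposed for almost every center. However, agreement among all dependence measures places no positive lower bound on the share of information that the model captures.

These results bear on experimental design. Moving the library center at random protects against the examples of Theorem 5. It does not destroy the consensus in Fisher's model, but changing the shape of the library can. For instance, stretching the library along one axis turns the response $S_1^2+S_2^2$ into an anisotropic quadratic in standardized coordinates, to which Theorem 1 applies. Our negative results do not restrict tests that compare the fitted response directly with the full sequence data.

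Several questions remain. We have not settled whether Fisher's model is the only exception for two-bin experiments at an arbitrary fixed width, when the fitted response need not be monotone. We have also not treated discrete libraries, vector-valued predictions, or nonlinear model families.

## Appendix A: Polynomial responses

Rescale so that $\sigma=1$. Put $X_\perp=X-R_\theta\theta$ and define
$$m(r)=f_\theta(r),\qquad w(r)=E[f(S)X_\perp\,|\,R_\theta=r].$$
Both are polynomials in $(r,\mu,\theta)$. Replacing $\mu$ by $\mu+s\theta$ replaces $r$ by $r+s$ in each. The component of $\nabla u(\mu+\lambda\theta)$ orthogonal to $\theta$ is $E\,w(Z+\lambda)$.

If $\theta$ rotates with velocity $v\perp\theta$ and $W=v\cdot w$, then
$$\partial_vm=rW-W',\qquad\text{that is,}\qquad \gamma\,\partial_v m=-(\gamma W)'. \tag{3}$$
To see this, differentiate $E[f(S)\psi(R_\theta)]$ for a test function $\psi$. The result is $E[\psi'(Z)W(Z)]$, and integration by parts gives Eq. (3). This is the Gaussian case of an identity used in [1,7].

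Let $\theta$ maximize $V$ and every $\mathcal D_\ell$. Then $m$ is nonconstant. Otherwise every $f_{\theta'}$ would have zero variance, and $u(\mu+\lambda\theta')=Ef_{\theta'}(Z+\lambda)$ would make $u$ constant. Changing the sign of $M$ permutes the $\mathcal D_\ell$ up to additive constants, so we may assume that $m$ has positive leading coefficient.

### A.1 Either $w$ vanishes or both $m$ and $w$ are even

Let $A=\{r:m(r)>\ell\}$. For every $\theta'$,
$$\int_A(f_{\theta'}-\ell)\gamma\ \le\ \mathcal D_\ell(\theta')\ \le\ \mathcal D_\ell(\theta)=\int_A(m-\ell)\gamma .$$
The left side is therefore stationary at $\theta'=\theta$. Take $\ell$ large. If $m$ has odd degree, then $A=(b,\infty)$, and Eq. (3) gives $w(b)=0$. This holds for all large $b$, so $w\equiv0$.

If $m$ has even degree, then $A=(-\infty,a)\cup(b,\infty)$, where $m(a)=m(b)$ and $a/b\to-1$ as $\ell\to\infty$. Eq. (3) gives
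$$\gamma(a)w(a)=\gamma(b)w(b). \tag{4}$$
Suppose some component $W$ of $w$ is not identically zero. Then $\rho=W(b)/W(a)$ equals $e^h$, where $h=(b^2-a^2)/2$.

The pairs $(a,b)$ form an analytic arc on an irreducible component of the algebraic curve $m(a)=m(b)$. On the compact Riemann surface of this component, $h$ and $\rho$ are meromorphic. The identity $dh=d\rho/\rho$ holds on the arc, and hence everywhere. A logarithmic derivative has only simple poles, whereas a pole of $h$ would give $dh$ a pole of order at least two. So $h$ has no poles and is constant.

Since $|\rho|\to1$ along the arc, $h=0$ and $a=-b$. Thus $m$ is even, and by Eq. (4) so is $w$.

### A.2 Both alternatives are confined to null sets

If $w\equiv0$, Eq. (1) gives $C_u(\mu)=0$. By Lemma 1, such centers form a null set.

For the other alternative, consider the pairs $(\mu,\theta)$ such that $\theta$ maximizes $V$ and both $m$ and $w$ are even. They form a semialgebraic set. We use three standard facts [22]: projections of semialgebraic sets are semialgebraic; those of positive measure have interior; and semialgebraic selections exist and are smooth off a set of lower dimension. So if the corresponding centers do not form a null set, there is a smooth choice $\theta(\mu)$ on an open set of centers.

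Fix such a center $\mu$, put $\theta=\theta(\mu)$, and follow the path $\mu_s=\mu+s\theta$. Let $v$ be the velocity of $\theta(\mu_s)$ at $s=0$, and let $W=v\cdot w$. Along this path, the derivative of the fitted response is $m'+rW-W'$. This polynomial is even, because the fitted response stays even. It is also odd, because $m$ and $W$ are even. Hence
$$m'=W'-rW. \tag{5}$$

By Eq. (3), $\partial_vV=2E[m'(Z)W(Z)]$. Shifting the center with $\theta$ held fixed, and then using Eq. (5), gives
$$\partial_s\partial_vV=2E[Zm'W]=E[Z(W^2)']-2E[Z^2W^2]=-E[(1+Z^2)W^2].$$
The spherical gradient of $V$ vanishes at $\theta(\mu_s)$ for all small $s$. Differentiating this statement yields
$$\operatorname{Hess}V(v,v)=-\partial_s\partial_vV=E[(1+Z^2)W^2].$$
At a maximum, the left side is nonpositive. So $W\equiv0$, and Eq. (5) makes $m$ constant. This contradiction proves Theorem 1. ∎

## Appendix B: Derivation of Eq. (2)

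Write $g=\nabla f(\mu)$ and $Q=\nabla^2f(\mu)$. Since $g\ne0$, we have $0<p<1$. Let $\Phi$ be $-H_2$ or $x^2$, and put $\Phi_j=\Phi^{(j)}(p)$.

Because $f$ is bounded, its sixth-order Taylor expansion at $\mu$ has remainder $O(|x|^7)$ on all of $\mathbb R^D$. Uniformly in $\theta$, therefore,
$$Y:=f_\theta(Z)-p=\sum_{j=1}^6\sigma^ja_j(\theta,Z)+O\big(\sigma^7(1+|Z|^7)\big).$$
Each $a_j$ is a polynomial whose parity in $Z$ is that of $j$. The first two are
$$a_1=(g\cdot\theta)Z,\qquad a_2=\tfrac12\big[\theta^TQ\theta\,(Z^2-1)+\operatorname{tr}Q\big].$$

The sixth-order expansion of $\Phi$ at $p$ likewise has a seventh-order remainder on all of $[0,1]$. Since $EY$ does not depend on $\theta$, maximizing $E\Phi(p+Y)$ is the same as maximizing
$$\Psi(\theta)=\frac{2\,[E\Phi(p+Y)-\Phi_0-\Phi_1EY]}{\Phi_2\sigma^2}=(g\cdot\theta)^2+\sigma^2B(\theta)+\sigma^4B_1(\theta)+O(\sigma^5).$$
Odd powers of $\sigma$ drop out by parity, and $B$ and $B_1$ are polynomials. Using $EY^3=3\sigma^4E[a_1^2a_2]+O(\sigma^6)$ and $EY^4=3\sigma^4(g\cdot\theta)^4+O(\sigma^6)$, we find
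$$B=B_0+\frac{\Phi_3}{\Phi_2}(g\cdot\theta)^2\Big(\theta^TQ\theta+\tfrac12\operatorname{tr}Q\Big)+\frac{\Phi_4}{4\Phi_2}(g\cdot\theta)^4 .$$
Here $B_0$ comes from $EY^2$ and does not depend on $\Phi$. The spherical gradient of $B$ at $n$ is
$$b=b_0+2|g|^2\frac{\Phi_3}{\Phi_2}(I_D-nn^T)Qn,$$
with $b_0$ independent of $\Phi$.

Write $\theta=\sqrt{1-|v|^2}\,n+v$ with $v\perp n$. Then
$$\Psi(\theta)-\Psi(n)=-|g|^2|v|^2+\sigma^2b\cdot v+O(\sigma^2|v|^2+\sigma^4|v|+\sigma^5).$$
This is nonnegative at a maximizer, which forces $v=O(\sigma^2)$. In that range the error is $O(\sigma^5)$. Comparing with $v^*=\sigma^2b/(2|g|^2)$ then gives $v=v^*+O(\sigma^{5/2})$.

Finally, $\Phi_3/\Phi_2$ equals $(2p-1)/[p(1-p)]$ for $-H_2$ and equals 0 for $x^2$. Subtracting the two maximizers gives Eq. (2). ∎

## Appendix C: Construction for Theorem 5

Fix $0<\delta<1/10$. Choose a smooth cutoff $0\le\zeta\le1$, supported in a ball $|S|\le L$ with $L\geq1$, that equals 1 with probability above $1-\delta$ in every listed library.

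Choose a trigonometric polynomial $\xi$ with mean zero and $|\xi|\le\frac12-2\delta$, such that $|\xi|>\frac12-3\delta$ on more than a fraction $1-\delta$ of its period. A Fejér mean of a square wave will do. Put
$$q_0(S)=\zeta(S)\,\xi\big(\omega(S_2+S_1^2)\big),\qquad \tau=\sqrt{1-\theta_1^2}.$$
The frequency $\omega$ is chosen last. Constants below may depend on all the earlier choices, but not on $\omega$ or $\theta$.

### C.1 A perturbation with small projections

We construct a smooth $q$, supported in $|S|\le L+1$, such that $\sup|q-q_0|=O(1/\omega)$ and, in every listed library,
$$\big|E[q\,|\,R_\theta]\big|\le\eta\,\tau^2\quad\text{for all }\theta,\qquad \eta=O(\omega^{-1/2}). \tag{6}$$

Write $S=(s,y)$ with $y=(S_2,\dots,S_D)$. Let $p_j$ be the density of library $j$, and let $p_j^\perp$ be its marginal in $y$. Take a basis $\{\phi_l\}$ for the span of the functions $p_j^\perp(y)$ and $y_i\,p_j^\perp(y)$. These functions are analytic, so the basis remains independent on the unit ball. There are thus smooth functions $\psi_l$, supported in that ball, with $\int\psi_l\phi_{l'}=\delta_{ll'}$. Define
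$$c_l(s)=\int q_0(s,y)\phi_l(y)\,dy,\qquad q=q_0-\sum_lc_l(s)\psi_l(y).$$
Three integrations by parts in $S_2$ show that $c_l$ and its first two derivatives are $O(1/\omega)$.

*Models near $\pm e_1$.* The level sets of $R_\theta$ are the hyperplanes $S_1=s+z\cdot y$, where $|z|=\tau/|\theta_1|$. Suppose $|z|\le1/(4L)$, and set
$$J(s,z)=\int(qp_j)(s+z\cdot y,\,y)\,dy .$$
By construction, $\int qp_j\,dy$ and $\int y\,qp_j\,dy$ vanish for every value of $S_1$. Hence $J(s,0)=0$ and $\nabla_zJ(s,0)=0$.

Along such a hyperplane, the phase $S_2+S_1^2$ has $S_2$-derivative $1+2z_2S_1$, which is at least $\frac12$ on the support of $\zeta$. Two derivatives in $z$ cost a factor $\omega^2$, and three integrations by parts gain $\omega^{-3}$. Together with the bounds on $c_l$, this gives $\nabla_z^2J=O(1/\omega)$, so $J=O(\tau^2/\omega)$. The conditional expectation is $J$ divided by the corresponding integral of $p_j$. That integral is bounded below on hyperplanes meeting the support of $q$, which proves Eq. (6) for these models.

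*All other models.* Now $\tau$ is bounded below, so it suffices to show $E[q_0|R_\theta]=O(\omega^{-1/2})$. Every hyperplane contains a unit direction of the form $(\alpha,\beta,0,\dots,0)$. Along it, the phase has first derivative $\beta+2\alpha S_1$ and second derivative $2\alpha^2$.

If $|\alpha|\le1/(4L+2)$, the first derivative is monotone and has magnitude at least $\frac12$ in the ball $|S|\le L$. Otherwise, the second derivative is bounded below. In either case, van der Corput's lemma [23] bounds the integral of each harmonic of $\xi$ along each line by $O(\omega^{-1/2})$ times the variation of the amplitude $\zeta p_j$. Integrating over the lines completes the proof of Eq. (6).

For large $\omega$ we have $|q-q_0|\le\delta$, so $f=\frac12+\delta\tanh S_1+q$ takes values in $[0,1]$. At $\tau=0$, Eq. (6) gives $E[M|S_1]=\frac12+\delta\tanh S_1$. This proves (b), and also shows that $Eq=0$.

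### C.2 The model $e_1$ is a consensus

For two bins, Blackwell's theorem [16] states that $(R_\theta,M)$ can be reproduced by garbling $R_{e_1}$ if and only if $\mathcal D_\ell(\theta)\le\mathcal D_\ell(e_1)$ for all $\ell$. We verify these inequalities in each listed library.

Write $R=R_\theta$ and $X_1=\theta_1R+\tau Z$, with $Z$ independent of $R$. Let $Y=E[M|S_1]=h(X_1)$, where $h$ is smooth and $h'>0$. Choose $\rho$ so that $q=0$ when $|X|>\rho$. Then $E[q|R]$ vanishes outside the event $B=\{|R|\le\rho\}$.

With $A=\{f_\theta(R)>\ell\}$, we have
$$\mathcal D_\ell(e_1)-\mathcal D_\ell(\theta)=\Lambda-E[q1_A],\qquad \Lambda=E[(\ell-Y)_+1_A]+E[(Y-\ell)_+1_{A^c}].$$
Since $Eq=0$, Eq. (6) gives
$$E[q1_A]\le\eta\tau^2\min\{\Pr(A\cap B),\ \Pr(A^c\cap B)\}. \tag{7}$$
We now bound $\Lambda$ from below. The letter $c$ denotes positive constants independent of $\ell$, $\theta$, and $\omega$.

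Suppose $\ell\ge h(\rho+1)$. On $B$, the event $X_1\le\rho$ has conditional probability at least $\frac12$ given $R$. So $\Lambda\ge c\Pr(A\cap B)$. In the same way, $\Lambda\ge c\Pr(A^c\cap B)$ when $\ell\le h(-\rho-1)$.

Otherwise $\ell=h(t)$ with $|t|<\rho+1$. The event $|R-\theta_1t|\le\tau$ has probability at least $c\tau$, and on it
$$|\theta_1R-t|=|\theta_1(R-\theta_1t)-\tau^2t|\le(\rho+2)\tau .$$
On this event, $Z\ge\rho+3$ implies $X_1\ge t+\tau$, and $Z\le-\rho-3$ implies $X_1\le t-\tau$. Both $E[(Y-\ell)_+|R]$ and $E[(\ell-Y)_+|R]$ are therefore at least $c\tau$ there. Since $A$ is determined by $R$, it follows that $\Lambda\ge c\tau^2$.

In all three cases, $\Lambda$ is at least the right side of Eq. (7) once $\omega$ is large. This proves (a).

### C.3 Information

Since $|Y-\frac12|\le\delta$, we have
$$I(e_1)\le\log2-H_2(\tfrac12+\delta).$$
The variable $S_2+S_1^2$ has a density. By the Riemann–Lebesgue lemma, $\omega(S_2+S_1^2)$ modulo the period of $\xi$ therefore becomes uniform in law as $\omega\to\infty$. For large $\omega$, then, $f(S)$ is within $5\delta$ of 0 or 1 with probability at least $1-3\delta$. Hence
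$$I[S;M]=H_2(Ef)-EH_2(f)\ge H_2(\tfrac12+\delta)-H_2(5\delta)-3\delta\log2 .$$
Taking $\delta$ small proves (c). ∎
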